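Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp Exponents for the Bundle Subroutine of the VU-Decomposition Algorithm with Errors

The $\mathcal{VU}$-algorithm and its inexact version compute proximal points of a convex function on $\mathbb R^n$ by a bundle subroutine that deletes every inactive cut. We determine the worst-case exponent of this subroutine at a fixed nondegenerate proximal point with $1\le m=\dim\mathcal V\le n-1$. With exact data, one function with a flat primal track and a constant positive definite $\mathcal U$-Hessian forces $\Omega(\log^{m+1}(1/\delta)/(\log\log(1/\delta))^m)$ oracle calls for accuracy $\delta$. Arbitrarily small relative errors force $\Omega(\log^{m+1}(1/\delta))$ calls on a maximum of quadratics for which exact data give linear convergence. Conversely, $O(\log^{m+1}(1/\delta))$ calls suffice at every nondegenerate proximal point, provided the relative errors are bounded and the absolute errors are of order at most $\delta$. The constants depend on the problem and on $n$.

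## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex. The $\mathcal{VU}$-theory of [1] splits the space into a subspace $\mathcal V$, which carries the kink of $f$ at a given point, and its orthogonal complement $\mathcal U$. The algorithm of Mifflin and Sagastizábal [2] alternates Newton steps in $\mathcal U$ with approximations of the proximal point

$$p=\arg\min_y\Big\{f(y)+\frac\mu2\|y-x\|^2\Big\}.\tag{1.1}$$

Lu, Pang, Shen, and Liang [3] adapted it to inexact values and subgradients. In both versions, (1.1) is solved by a bundle subroutine that keeps only the active cuts and the newest one, and that stops according to a tolerance $\sigma$. Theorem 3.7 of [3] treats termination qualitatively. We ask how far that statement can be improved as $\sigma\to0$. The lack of a complete account of this inner loop is noted in [4].

Rates for methods that drop inactive cuts go back to Topkis [5]. For general convex functions, $O(1/\delta)$ steps give accuracy $\delta$ in (1.1); see [6, 7]. The lower bounds of this order in [8] use a dimension that grows with $1/\delta$. Linear rates are known for polyhedral functions [9] and, under another rule for managing the bundle, for finitely many smooth pieces [10]. On the dual side, modified Frank–Wolfe methods converge linearly over the spectrahedron under quadratic growth and strict complementarity [11]. These results suggest that $\mathcal{VU}$-structure should make the subroutine converge linearly. It does not.

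Let $N(\delta)$ count the iterations whose gap in (1.1) exceeds $\delta$. We prove the following for nondegenerate $p$ (Definition 2.1) and $m=\dim\mathcal V$.

1. For $1\le m\le n-1$ and exact data, there is a function with a flat primal track and a constant positive definite $\mathcal U$-Hessian on which $N(\delta)\ge c\log^{m+1}(1/\delta)/(\log\log(1/\delta))^m$ for all small $\delta$ (Theorem 4.3).
2. For the same $m$, arbitrarily small relative errors can force $N(\delta)\ge c\log^{m+1}(1/\delta)$ on a maximum of $2m$ quadratics (Theorem 4.4). With exact data, this function needs only $O(\log(1/\delta))$ iterations (Theorem 3.6).
3. If the relative errors are bounded and the absolute errors are of order at most $\delta$, then $N(\delta)=O(\log^{m+1}(1/\delta))$, whatever $\dim\mathcal U$ is (Theorem 3.5).

Thus the exponent $m+1$ is exact. For exact data, a factor $(\log\log(1/\delta))^m$ between the bounds remains open. All results concern one call of the subroutine, with its center fixed.

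Two ideas are borrowed. The examples use nested tilted constraints in the spirit of the Klee–Minty cube [12]. The upper bound uses variants of the fact that a line with the metric $|s-t|^{1/2}$ has no isometric embedding in $\mathbb R^n$; see [13].

Section 2 states the subroutine and its elementary properties. Section 3 proves the upper bounds, and Section 4 constructs the examples.

## 2. The Bundle Subroutine with Inexact Data

### 2.1. Nondegeneracy and the Algorithm

After dividing $f$ and the oracle data by $\mu$, we may take $\mu=1$. Put $\bar g=x-p\in\partial f(p)$, $\mathcal V=\operatorname{lin}(\partial f(p)-\bar g)$, $\mathcal U=\mathcal V^\perp$, and

$$h(z)=f(p+z)-f(p)-\langle\bar g,z\rangle\ge0.\tag{2.1}$$

We write $z=u+v$ with $u\in\mathcal U$ and $v\in\mathcal V$.

*Definition 2.1.* The point $p$ is *nondegenerate* if $\bar g\in\operatorname{ri}\partial f(p)$ and $\min_{v\in\mathcal V}h(u+v)=O(\|u\|^2)$ as $u\to0$.

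The second condition holds whenever $f$ has a $\mathcal U$-Hessian at $p$ associated with $\bar g$.

A *cut* is an affine minorant of the function under consideration. The subroutine of [3, Section 3.2] can be written as follows.

*Algorithm 2.2.*

*Step 0.* Choose a finite nonempty set $B_0$ of cuts and $\sigma\in(0,1/2]$. Set $k=0$.

*Step 1.* Let $\varphi_k=\max_{\ell\in B_k}\ell$ and $p_k=\arg\min\{\varphi_k+\frac12\|\cdot-x\|^2\}$. A cut $\ell\in B_k$ is *active at $k$* if $\ell(p_k)=\varphi_k(p_k)$.

*Step 2.* Obtain a cut $\ell_k$ from the oracle at $p_k$. Set $\hat e_k=\ell_k(p_k)-\varphi_k(p_k)$.

*Step 3.* Let $B_{k+1}$ consist of $\ell_k$ and the cuts active at $k$. Let $\hat s_k$ be the shortest convex combination of their gradients.

*Step 4.* Stop if $\hat e_k\le\sigma\|\hat s_k\|^2$. Otherwise increase $k$ by one and return to Step 1.

We assume that, for some $\varepsilon,\theta\ge0$,

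$$f(p_k)-\ell_k(p_k)\le\varepsilon+\theta\max\{\hat e_k,0\}.\tag{2.2}$$

The oracle of [3] has $\theta=0$. The second term permits relative errors, in the spirit of on-demand accuracy [14].

The trial points do not depend on $\sigma$, so we study the run with the stopping test omitted. Let $\Delta_k$ be the optimal value in (1.1) minus the optimal value in Step 1, and let $N(\delta)=\#\{k:\Delta_k>\delta\}$.

### 2.2. Basic Properties

Transform all cuts as in (2.1), so that they become cuts of $h$. Let $z_k=p_k-p=u_k+v_k$, and let $t_k$ be the transformed model value at $z_k$. Then $(z_k,t_k)$ solves

$$\min\Big\{t+\tfrac12\|z\|^2:\ t\ge\ell(z),\ \ell\in B_k\Big\},\tag{2.3}$$

with optimal value $-\Delta_k$. The multipliers $\lambda_\ell\ge0$ are supported on the active cuts, sum to one, and satisfy $z_k=-\sum\lambda_\ell\nabla\ell$. Consequently,

$$\psi(k,q):=\sum_\ell\lambda_\ell\big(\ell(z_q)-t_q\big)=\Delta_q-\Delta_k+\tfrac12\|z_k-z_q\|^2.\tag{2.4}$$

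Until the end of Section 3, $C$ and $c$ denote positive constants depending only on $f$, $x$, $n$, $\theta$, and $\Delta_0$.

**Lemma 2.3.** *Let $p$ be nondegenerate. Then:*

(i) *on every bounded set, $c\|v\|\le h(u+v)\le C(\|u\|^2+\|v\|)$;*

(ii) *$\|z_k\|^2\le2\Delta_k$ and $\Delta_k\le-t_k\le2\Delta_k$;*

(iii) *$\|z_{k+1}-z_k\|^2\le2(\Delta_k-\Delta_{k+1})$;*

(iv) *if $\Delta_k>0$ and $\Delta_k\ge2\varepsilon$, then $\hat e_k\ge c(\Delta_k+\|v_k\|)$, $\|\nabla\ell_k\|\le C$, $\Delta_{k+1}<\Delta_k$, and $\ell_k$ is active at $k+1$.*

*Proof.* (i) The set $\partial h(0)$ contains a ball of $\mathcal V$ around zero, which gives the first inequality. Hence the minimizing $v$ in Definition 2.1 is $O(\|u\|^2)$. Local Lipschitz continuity gives the second inequality.

(ii) We have $t_k+\|z_k\|^2=\sum\lambda_\ell\ell(0)\le0$ and $-t_k=\Delta_k+\frac12\|z_k\|^2$.

(iii) The active cuts are retained, so $\psi(k,k+1)\le0$.

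(iv) Since $h(z_k)-t_k\ge\Delta_k\ge2\varepsilon$, (2.2) gives $(1+\theta)\hat e_k\ge(h(z_k)-t_k)/2$. Now apply (i) and (ii). The gradient is bounded because $\ell_k(z_k)\ge-2\Delta_0$ and $\ell_k\le h$ on the unit ball around $z_k$. Finally, $(z_k,t_k)$ is the unique solution of (2.3) restricted to its active cuts, and it violates $\ell_k$. This proves the last two claims. □

**Lemma 2.4.** *If $p$ does not minimize $f$, there is $c>0$ such that the test in Step 4 holds whenever $\max\{\Delta_k,\varepsilon\}\le c\sigma^2$.*

*Proof.* Fix $y$ with $f(y)<f(p)$. Every cut in $B_{k+1}$ has value at least $\varphi_k(p_k)-\varepsilon$ at $p_k$. Therefore

$$f(y)\ge\varphi_k(p_k)-\varepsilon+\langle\hat s_k,y-p_k\rangle.$$

By Lemma 2.3(ii), whose proof does not use nondegeneracy, $\|p_k-p\|$ and $|\varphi_k(p_k)-f(p)|$ are $O(\sqrt{\Delta_k})$. For small $\Delta_k$ and $\varepsilon$, it follows that $\|\hat s_k\|$ is bounded away from zero, while $\hat e_k\le C\sqrt{\Delta_k}$. □

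## 3. Complexity Analysis

Throughout this section $p$ is nondegenerate. We use the Erdős–Szekeres theorem [15]: any $M^2+1$ real numbers, listed in order, contain a monotone subsequence of length $M+1$.

### 3.1. Stages and Links

Fix $0<\Delta\le\Delta_0$. A *stage* is a finite interval of indices $k$ with $\Delta/2<\Delta_k\le\Delta$ and $\Delta_k\ge2\varepsilon$. All indices below belong to one stage. Put

$$\rho_k=\Delta+\|v_k\|,\qquad c_j(q)=\ell_j(z_q)-t_q,\qquad\Gamma=2+\sqrt{2/\Delta}.$$

Then $\Delta\le\rho_k\le\Gamma\Delta$ and $c_k(k)\ge c\rho_k$. If a cut satisfies $\ell(z_i)\ge t_i$ and $\|z\|^2\le2\Delta$, then

$$-C(\rho_i+\|v\|)\le\ell(z)\le C(\Delta+\|v\|).\tag{3.1}$$

This follows from Lemma 2.3(i) and the inequalities $2\ell(z_i)-h(2z_i-z)\le\ell(z)\le h(z)$.

Cuts are labeled by the time of their creation. If $\ell_j$ is active at $k$, then it is active at each of $j+1,\dots,k$.

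Let $I=[a,b]$ be a subinterval of the stage. Write $\rho(I)=\min_{k\in I}\rho_k$, and let $\dim I\le n+1$ be the affine dimension of $\{(z_k,t_k):k\in I\}$. Call a cut *old* if it belongs to $B_0$ or was created before time $a$.

The set of old active cuts can only shrink as $k$ runs through $I$. Whenever it does, the span of the corresponding affine functions $\ell(z)-t$ loses a dimension. Indeed, the remaining functions vanish at the new trial point, and a lost one does not. Thus $I$ splits into at most $n+3$ subintervals, called *eras*, on which this set is constant.

For $a<k\le b$, let $\pi(k)$ be the least $j\ge a$ such that $\ell_j$ is active at $k$. Then $\pi(k)<k$, and $\pi$ is nondecreasing. Iterating $\pi$ from $b$ produces

$$a=k_0<k_1<\dots<k_M=b,\qquad k_{i-1}=\pi(k_i).$$

The intervals $J_i=(k_{i-1},k_i]$ are the *links* of $I$. Put $D_i=\Delta_{k_{i-1}}-\Delta_{k_i}>0$. The function $c_{k_{i-1}}$ vanishes on $J_i$ but not at $k_{i-1}$, so

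$$\dim J_i<\dim I.\tag{3.2}$$

**Lemma 3.1.** *Let $a<k\le b$. Suppose that $q\in I$ either satisfies $q\le k$ or lies in the era of $k$. Then*

$$|\psi(k,q)|\le C\Big(1+\frac{\rho_q}{\min_j\rho_j}\Big)\max_j\psi(k,j),$$

*where $j$ ranges over $\pi(k)\le j<k$.*

*Proof.* Let $j_1<\dots<j_s$ label the cuts active at $k$ that are not old, and let $\lambda_\nu$ be their multipliers. We have $c_{j_\nu}(j_{\nu'})=0$ for $\nu<\nu'$ and $c_{j_\nu}(j_\nu)>0$. The corresponding affine functions are therefore independent, and $s\le n+2$.

The old cuts contribute nothing to (2.4) at $q$ or at any $j_\nu$. Hence

$$\psi(k,q)=\sum_\nu\lambda_\nu c_{j_\nu}(q),\qquad c\lambda_\nu\rho_{j_\nu}\le\psi(k,j_\nu)+\sum_{\nu'>\nu}\lambda_{\nu'}|c_{j_{\nu'}}(j_\nu)|.\tag{3.3}$$

Put $\tau_\nu=\min_{\nu'\ge\nu}\rho_{j_{\nu'}}$ and $D=\max_\nu\psi(k,j_\nu)$. By (3.1), $|c_{j_\nu}(q)|\le C(\tau_\nu+\rho_q)$ for every $q$. Multiplying the inequality in (3.3) by $\tau_\nu/\rho_{j_\nu}\le1$ gives

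$$\lambda_\nu\tau_\nu\le CD+C\sum_{\nu'>\nu}\lambda_{\nu'}\tau_{\nu'}.$$

Backward induction yields $\lambda_\nu\tau_\nu\le CD$. Substitute this into the equality in (3.3). □

### 3.2. Counting the Links

Formula (2.4) implies, for any four indices,

$$\langle z_j-z_i,z_{j'}-z_{i'}\rangle=\psi(i,j')-\psi(i,i')-\psi(j,j')+\psi(j,i').\tag{3.4}$$

We also use the fact that $\mathbb R^n$ does not contain $n+1$ nonzero vectors whose pairwise cosines are at most $1/(n+1)$ in absolute value. Their normalized Gram matrix would be strictly diagonally dominant.

**Lemma 3.2.** *Let $A\ge1$ and $H=(4(n+1)A)^2$. There are no indices $q_0<\dots<q_{n+1}$ and monotone positive numbers $d_0,\dots,d_{n+1}$ such that*

$$|\psi(q_i,q_j)|\le A\min\{d_i,d_j\}\quad(i<j),$$

$$\omega_i:=\Delta_{q_{i-1}}-\Delta_{q_i}\ge\max\big\{d_{i-1},\,d_i,\,H\min\{d_{i-1},d_i\}\big\}\quad(i\ge1).$$

*Proof.* Put $y_i=z_{q_i}-z_{q_{i-1}}$. By (2.4), $\|y_i\|^2\ge\omega_i$. For $i<j$, (3.4) gives $|\langle y_i,y_j\rangle|\le4Ad$. Here $d=d_i$ if the sequence is nondecreasing, and $d=d_{j-1}$ if it is nonincreasing. In both cases $d^2\le\omega_i\omega_j/H$. The cosines are thus at most $1/(n+1)$ in absolute value, which is impossible. □

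**Lemma 3.3.** (i) *For $j<k$ in a stage, $\|z_j-z_k\|^2\le C(\Delta_j-\Delta_k)$.*

(ii) *For every $I$ and $D>0$, at most $C$ links of $I$ satisfy $D\le D_i\le2D$.*

*Proof.* We induct on $\dim I$, proving (ii) for $I$ and (i) for its endpoints. Dimension zero is trivial. By (3.2), the induction hypothesis, and Lemma 2.3(iii), statement (i) holds within each $[k_{i-1},k_i]$. Let $q_i$ minimize $\rho$ on $[k_{i-1},k_i)$. For $q$ as in Lemma 3.1, we obtain

$$|\psi(k_i,q)|\le CD_i(1+\rho_q/\rho_{q_i}).\tag{3.5}$$

Consider the links with $D_i\in[D,2D]$. At most $n+2$ of the intervals $[k_{i-1},k_i]$ meet two eras. By the Erdős–Szekeres theorem, it suffices to bound the size of a family that lies in one era and along which $\rho_{q_i}$ is monotone.

Suppose first that $\rho_{q_i}$ is nondecreasing. Apply (3.5) to the last $k_i$ and the first $q_i$. By (2.4), the left side is at least $D$ times one less than the size of the family. The right side is at most $CD$.

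Suppose next that $\rho_{q_i}$ is nonincreasing and that the family has more than $(n+1)T$ members. Keep every $T$th member, and denote the retained pairs $(k_i,q_i)$ by $(a_\nu,b_\nu)$, $0\le\nu\le n+1$. Then

$$|\psi(a_\nu,b_{\nu'})|\le CD\quad(\nu\le\nu'),\qquad\|z_{a_\nu}-z_{b_\nu}\|\le C\sqrt D,\qquad\Delta_{a_{\nu-1}}-\Delta_{b_\nu}\ge(T-1)D.$$

For large $T$, (2.4) shows that $y_\nu=z_{a_\nu}-z_{a_{\nu-1}}$ satisfies $\|y_\nu\|\ge\sqrt{TD}$. For $\nu<\nu'$, (3.4) gives $|\langle y_\nu,z_{b_{\nu'}}-z_{b_{\nu'-1}}\rangle|\le CD$. Hence

$$|\langle y_\nu,y_{\nu'}\rangle|\le CD+C\sqrt D\,\|y_\nu\|\le CT^{-1/2}\|y_\nu\|\|y_{\nu'}\|.$$

This is impossible for a sufficiently large constant $T$, and (ii) follows.

Summing over dyadic ranges of $D_i$ now gives

$$\|z_a-z_b\|\le C\sum_i\sqrt{D_i}\le C\sqrt{\max_iD_i}\le C\sqrt{\Delta_a-\Delta_b}.$$

This completes the induction, which has at most $n+1$ steps. □

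**Lemma 3.4.** *For $\Lambda\ge2$, at most $C\log\Lambda$ indices $i$ satisfy $\rho_{k_i}\le\Lambda\rho(I)$.*

*Proof.* Consider such indices $i\ge1$ with $k_i$ in one era. For any two of them, (3.5) gives $|\psi(k_i,k_j)|\le AD_i$, where $A=C\Lambda$.

Let $i_*$ be the first of these indices. For $i_*<j<i$, we have $D_j\le\psi(k_i,k_{i_*})\le AD_i$. Take $H$ from Lemma 3.2. After any $j>i_*$, the indices $i$ with $D_i<HD_j$ have $D_i\in[D_j/A,HD_j)$. By Lemma 3.3(ii), there are at most $C\log\Lambda$ of them.

If the total count exceeded a sufficiently large multiple of $\log\Lambda$, we could therefore select $n+2$ indices along which $D_i$ grows by a factor of at least $H$ each time. The corresponding times $k_i$ and numbers $D_i$ contradict Lemma 3.2. □

### 3.3. Upper Bounds

**Theorem 3.5.** *Let $p$ be nondegenerate, let $m=\dim\mathcal V$, and assume (2.2). For $0<\delta\le1/2$ with $\delta\ge2\varepsilon$,*

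$$N(\delta)\le C\log^{m+1}(1/\delta).$$

*If, in addition, $p$ does not minimize $f$ and $\varepsilon\le c\sigma^2$, then Algorithm 2.2 stops within $C\log^{m+1}(1/\sigma)$ calls.*

*Proof.* Form a tree whose root is a stage and in which the children of an interval are its links. Since $|I|=1+\sum_i|J_i|$, the number of nodes equals the length of the stage. By (3.2), the depth is at most $n+1$.

Fix a large constant $\Lambda$. Call a link $(j,k]$ of $I$ *high* if $\rho_j>\Lambda\rho(I)$. By Lemma 3.4, each node has at most $C\log\Gamma$ children, and only a bounded number of them are not high.

We claim that a path from the root contains at most $m$ high links. Suppose it contains $m+1$ of them, $(j_\nu,k'_\nu]$, with parents $I_\nu$, listed from the root downward. Let $g_\nu=\nabla\ell_{j_\nu}$. Then

$$\langle g_\nu,v_{j_{\nu'}}\rangle=\ell_{j_\nu}(z_{j_{\nu'}})-\ell_{j_\nu}(u_{j_{\nu'}}).$$

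If $\nu<\nu'$, the cut $\ell_{j_\nu}$ is active throughout $I_{\nu'}$. The first term on the right is then $t_{j_{\nu'}}=O(\Delta)$. Applying (3.1) at an index attaining $\rho(I_{\nu'})$ gives

$$|\langle g_\nu,v_{j_{\nu'}}\rangle|\le C\rho(I_{\nu'})\le C\rho_{j_{\nu'}}/\Lambda.$$

If $\nu=\nu'$, the same expression is at least $c\rho_{j_\nu}-C\Delta\ge(c-C/\Lambda)\rho_{j_\nu}$.

Consider the matrix with entries $\langle g_\nu,v_{j_{\nu'}}\rangle/\rho_{j_{\nu'}}$. Its entries are bounded, those above the diagonal are $O(1/\Lambda)$, and its diagonal is bounded away from zero. For large $\Lambda$ it has rank $m+1$. This is impossible, since all $v_j$ lie in $\mathcal V$.

The tree therefore has at most $C\log^m\Gamma$ nodes. Summing over the $O(\log(1/\delta))$ values $\Delta=2^{-i}\Delta_0>\delta$ proves the first assertion. The second follows from Lemma 2.4. □

The next result will isolate the effect of relative errors in Theorem 4.4. Its extra hypothesis holds for every finite maximum of convex $C^2$ functions.

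**Theorem 3.6.** *In Theorem 3.5, suppose also that $\theta=0$ and $h(z)\le h'(0;z)+O(\|z\|^2)$ near zero. Then $N(\delta)\le C\log(1/\delta)$.*

*Proof.* By (3.2), it suffices to bound the number of links of every $I$ by a constant.

The hypothesis gives $h(2z)\le2h(z)+C\|z\|^2$ on bounded sets. For $j$ in the stage, we get $\ell_j(0)\ge2h(z_j)-2\varepsilon-h(2z_j)\ge-C\Delta$. Since $\ell_j(z)\ge2\ell_j(0)-h(-z)$, it follows that $|c_j(q)|\le C\rho_q$.

Backward substitution in (3.3) now gives $\lambda_\nu\le C\max_{\nu'}\psi(k,j_{\nu'})/\rho_{j_{\nu'}}$. By Lemma 3.3(i), each $k>a$ therefore has an index $j(k)\in[\pi(k),k)$ such that, for $q$ as in Lemma 3.1,

$$|\psi(k,q)|\le C(\Delta_{j(k)}-\Delta_k)\,\rho_q/\rho_{j(k)}.\tag{3.6}$$

Put $n_i=j(k_i)$ and $d_i=\Delta_{n_i}-\Delta_{k_i}$. Let $a<k\le n_i$ lie in the era of $n_i$. Applying (3.6) to the pair $(k_i,j(k))$ gives

$$\max\{d_i,\Delta_{j(k)}-\Delta_k\}\le Cd_i\,\rho_{j(k)}/\rho_{n_i}.$$

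Combining this with (3.6) for the pair $(k,n_i)$ gives

$$|\psi(k,n_i)|\le C\min\{\Delta_{j(k)}-\Delta_k,\ d_i\}.$$

Set $q_\nu=n_{2\nu}$ and $\omega_\nu=\Delta_{q_{\nu-1}}-\Delta_{q_\nu}$. We have $j(n_i)\ge k_{i-2}>n_{i-2}$ and $k_i<n_{i+2}$. Within one era, omitting the first and last terms, we thus have for some integer constant $A$

$$|\psi(q_\nu,q_{\nu'})|\le A\min\{\omega_\nu,\omega_{\nu'+1}\}\qquad(\nu<\nu').$$

If there were too many links, some era would contain a long monotone subsequence of the $\omega_\nu$. Attach to $\omega_\nu$ the time $q_\nu$ if this subsequence is nondecreasing, and the time $q_{\nu-1}$ otherwise. Keeping every $H$th term produces the configuration excluded by Lemma 3.2. □

*Remark 3.7.* The exponent $m+1$ is caused by deletion. If all cuts are kept, then $N(\delta)\le C\log(1/\delta)$ under the hypotheses of Theorem 3.5.

To see this, group the indices by the condition $\Delta_k+\|v_k\|\in(\rho/2,\rho]$, with $\rho$ dyadic. In the variables $(u/\sqrt\rho,v/\rho,t/\rho)$, the trial points of a group are bounded. By Lemma 2.3, the functions $(\ell_k-t)/\rho$ are uniformly Lipschitz in these variables. Each is at least $c$ at its own trial point and nonpositive at later ones. The points are therefore separated, so each group has bounded size. Compare the matching-pair argument in [10].

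## 4. Worst-Case Examples

Let $1\le m\le n-1$, and define

$$h_0(u,v)=\tfrac18\|u\|^2+\|v\|_\infty,\qquad(u,v)\in\mathbb R^{n-m}\times\mathbb R^m.$$

We first prescribe a sequence of cuts and compute the resulting run of (2.3). We then exhibit functions and oracles that produce these cuts. The cuts depend on $u$ only through its first coordinate, so the other coordinates of $u$ remain zero, and we treat $u$ as a scalar.

Let $T_w=\frac14wu-\frac18w^2$ be the tangent to $u^2/8$ at $w$. The run is in *state $w\ne0$* if the trial point is $(w,0)$ and the only active cut is $T_{-4w}$. The bundle $B_0=\{T_1\}$ gives state $-1/4$.

A *short move* from state $w$ supplies $T_w$. It leads to state $-w/4$, because at that point $T_w=-\frac3{16}w^2$ exceeds $T_{-4w}=-\frac74w^2$.

### 4.1. A Long Move

Fix an integer $S\ge2$, slopes $\gamma_1,\dots,\gamma_{S+2}\in[1/2,2]$, and a number $\beta>0$ that is sufficiently small in terms of $m$. In this subsection, implied constants depend only on $m$, and $a\approx b$ means $a=(1+O(\beta))b$. Define

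$$\zeta=\beta^{(m+1)S},\qquad\xi=\zeta^{2^{m+1}},\qquad\eta_i=\zeta^{2^{m-i}}\ \ (0\le i<m),\qquad P_i=\eta_0\cdots\eta_{i-1},$$

$$\alpha=\xi\beta^{-S-1},\qquad a_{i,j}=\alpha\beta^{j-1-iS}\ \ (1\le i\le m,\ 1\le j\le S),\qquad a_{i,S+1}=\alpha.$$

These choices give

$$\eta_iP_{i+1}=\xi,\qquad P_1=\sqrt\xi,\qquad a_{m,1}\le\beta P_m.\tag{4.1}$$

In the list $a_{m,1},\dots,a_{m,S},a_{m-1,1},\dots,a_{1,S},\alpha$, each term is $\beta$ times its predecessor. Call $w$ *admissible* if $\xi/\beta\le w^2\le\beta\alpha$.

For admissible $w$, introduce the affine functions

$$F=T_w-\eta_0v_1,\qquad A^\pm_{i,j}=\pm\gamma_jv_i-a_{i,j}-(-1)^j\eta_iv_{i+1}.$$

The last term is omitted if $i=m$ or $j=S+1$. This small tilt sends $v_{i+1}$ to the opposite side whenever $j$ increases.

A *word* is a sequence $(j_1,\dots,j_d)$ with $0\le d\le m$, whose entries lie in $\{1,\dots,S\}$, except that the last may equal $S+1$. It is *open* if $d<m$ and no entry equals $S+1$.

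The bundle of a word consists of $F$ and the cuts $A^\pm_{i,j_i}$, $1\le i\le d$. The sign is $+$ for $i=1$ and $(-1)^{j_{i-1}}$ for $i>1$. Use the corresponding signed coordinates $x_1=v_1$ and $x_{i+1}=(-1)^{j_i}v_{i+1}$.

**Lemma 4.1.** *For the bundle of a word, all cuts are active at the solution of (2.3), and*

$$u\approx-w/4,\qquad t\approx-\tfrac3{16}w^2,\qquad x_i\approx a_{i,j_i}/\gamma_{j_i}\quad(1\le i\le d).$$

*For an open word, $x_{d+1}$ lies between two positive constant multiples of $P_{d+1}$. All remaining coordinates vanish. In particular, every tilt term $\eta_iv_{i+1}$ is $O(\xi)$.*

*Proof.* When all cuts are active, the optimality conditions are $\lambda\ge0$ and

$$\sum_{i=0}^d\lambda_i=1,\qquad x_i=\eta_{i-1}\lambda_{i-1}-\gamma_{j_i}\lambda_i\quad(1\le i\le d),\tag{4.2}$$

$$u=-\lambda_0w/4,\qquad t=T_w(u)-\eta_0x_1,\qquad\gamma_{j_i}x_i=a_{i,j_i}+t+\eta_ix_{i+1}\quad(1\le i\le d).\tag{4.3}$$

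In addition, $x_{d+1}=\eta_d\lambda_d$ for an open word. Otherwise the last tilt term is absent.

Take any $(x_1,\dots,x_d)$ in the box $\prod_i[0,4a_{i,j_i}]$. By (4.1), system (4.2) has a unique solution, and

$$\lambda_0\approx1,\qquad\lambda_i=\frac{\lambda_0P_i}{\gamma_{j_1}\cdots\gamma_{j_i}}+O(\beta P_m)>0.$$

Thus $\eta_ix_{i+1}=O(\xi)$. The first two equations in (4.3) give the stated estimates for $u$ and $t$, and in particular $t=O(\beta\alpha)$. The last equations return new values $x_i\approx a_{i,j_i}/\gamma_{j_i}$. This defines a continuous map of the box into itself. A fixed point, which exists by Brouwer's theorem, satisfies all the optimality conditions. □

The word $(S+1)$ is *terminal*. For every other word, define a pair $(i,j)$ by

$$(i,j)=\begin{cases}(d+1,\ 1),&\text{if the word is open},\\(m,\ j_m+1),&\text{if }d=m\text{ and }j_m\le S,\\(d-1,\ j_{d-1}+1),&\text{if }d\ge2\text{ and }j_d=S+1.\end{cases}$$

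The *successor* of the word is $(j_1,\dots,j_{i-1},j)$. At the trial point of the word, we supply the last cut of the successor's bundle.

Put $X=x_i$. By Lemma 4.1 and the ordering of the $a_{i,j}$, we have $X=\|v\|_\infty$ and

$$w^2,\ \ \xi,\ \ a_{i,j},\ \ |v_{i'}|\ (i'\ne i)\quad\text{are all }O(\beta X).\tag{4.4}$$

Hence the supplied cut has value $(\gamma_j+O(\beta))X$.

At the terminal word, the trial point is $(u^*,Xe_1)$, where $\gamma_{S+1}X=\alpha+t$. Again $w^2$ and $\xi$ are $O(\beta X)$. Here we supply

$$E=T_{u^*}+\gamma_{S+2}v_1-\xi+\kappa(v_1-X),\tag{4.5}$$

with $\kappa$ chosen below. Its value at this point is $(\gamma_{S+2}+O(\beta))X$.

**Lemma 4.2.** *There is $\kappa$ with $0<\kappa=O(\beta)$ for which the following holds. Supplying $F$ in an admissible state $w$, and then the cuts just described, makes the run visit every word. The cut $E$ leads to a point $(w',0)$. Supplying $T_{w'}$ there leads to a state $w''\approx w/16$.*

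*Proof.* The solution for the empty word has $u=-w/4$ and $t\approx-\frac3{16}w^2$, so $T_{-4w}$ is strictly inactive there.

To pass from a word to its successor, it suffices to check that the cuts missing from the successor's bundle are strictly inactive at its solution. There are at most two such cuts.

* The cut $A^\pm_{i,j-1}$ has value $\approx-a_{i,j-1}<t$.
* The cut $A^\pm_{i+1,S+1}$ has sign $(-1)^{j-1}$. The new $v_{i+1}$ is zero or has sign $(-1)^j$, so this cut has value at most $-\alpha<t$.

The run therefore visits the words in lexicographic order, ending with the terminal word.

For $\kappa\ge0$, put

$$\lambda=\frac{\eta_0}{\eta_0+\gamma_{S+2}+\kappa},\qquad w'=-\tfrac14\big((1-\lambda)w+\lambda u^*\big)\approx-w/4.$$

The multipliers $1-\lambda$ and $\lambda$ for $F$ and $E$ satisfy stationarity at $(w',0)$. These two cuts agree there exactly when

$$T_{u^*}(w')-T_w(w')-\xi=\kappa X.$$

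The left side is $\approx\frac{25}{128}w^2$, uniformly in $\kappa$. By continuity, a solution exists with $0<\kappa<w^2/X=O(\beta)$. The cut $A^+_{1,S+1}$ has value $-\alpha$ at $(w',0)$ and is strictly inactive.

Finally, let $w''=-w'/4$. At $(w'',0)$ we have

$$T_{w'}\approx-\tfrac3{256}w^2,\qquad F\approx-\tfrac7{64}w^2,\qquad E\approx-\tfrac{53}{256}w^2.$$

Thus supplying $T_{w'}$ leads to state $w''$. □

We call this sequence a *long move*. It contains at least $S^m$ words, and at each of them $\Delta_k\ge-t_k/2>\xi$.

### 4.2. The Lower Bounds

We use parameter sets, called *blocks*, indexed by $s\ge s_0$. They have $S_s=4^s$ and nonincreasing $\beta_s$. Then $\xi_{s+1}\le\xi_s^4$, so their admissible ranges are disjoint by (4.1).

Start from $B_0=\{T_1\}$. Make a long move whenever the state is admissible for some block, and a short move otherwise. Each move multiplies $w^2$ by a factor in $[1/300,1/16]$. Block $s$ therefore contains at least $cS_s\log(1/\beta_s)$ long moves, and

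$$N(\xi_s)\ge cS_s^{m+1}\log(1/\beta_s),\qquad\log(1/\xi_s)=2^{m+1}(m+1)S_s\log(1/\beta_s).\tag{4.6}$$

In both examples we take $f=h+u_1$ and center $x=(e_1,0)$. Then $p=0$, and $B_0$ consists of an exact cut at the center.

Every supplied cut of $h$ is nonnegative at its trial point, so $\hat e_k\ge\Delta_k$. Also $\|\hat s_k\|\le\|x-p_k\|<2$, because $x-p_k$ is a convex combination of active gradients and $\Delta_0=5/32$. Hence Algorithm 2.2 makes at least $N(4\sigma)$ calls.

**Theorem 4.3.** *Let $1\le m\le n-1$. There are a convex $f:\mathbb R^n\to\mathbb R$, a center $x$, and an exact oracle with the following properties.*

(i) *For all $u$, $f(u,0)=\frac18\|u\|^2+u_1$ and $\partial f(u,0)=\{u/4+e_1\}\times\{g:\|g\|_1\le1\}$. Thus $\{v=0\}$ is a primal track through the unique minimizer, with $\dim\mathcal V=m$ and $\mathcal U$-Hessian $\frac14I$. The proximal point of $x$ lies on this track, is nondegenerate, and does not minimize $f$.*

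(ii) *Starting from a cut at $x$, for all sufficiently small $\delta$,*

$$N(\delta)\ge c\,\frac{\log^{m+1}(1/\delta)}{(\log\log(1/\delta))^m}.$$

*The same bound, with $\sigma$ in place of $\delta$, holds for the number of calls made by Algorithm 2.2.*

*Proof.* Take $s_0$ large. In the block with parameter $S$, set

$$\beta=S^{-3},\qquad\gamma_j=1+\frac{2S+4-j}{S^2}.$$

The slopes exceed $1+1/S$, decrease in steps of $S^{-2}$, and differ from each other by $O(1/S)$. Let $h$ be the supremum of $h_0$ and all the cuts $A^\pm_{i,j}$ and $E$ of all blocks. Every such cut in the block with parameter $S$ satisfies

$$\ell\le\tfrac18\|u\|^2+(1+3/S)\|v\|_\infty-\xi.\tag{4.7}$$

Consequently,

$$0\le h-h_0\le\sup_s\max\{0,\ 3\|v\|_\infty/S_s-\xi_s\}=o(\|v\|)\qquad(v\to0).$$

So $h$ is finite and convex, and it has the same values and directional derivatives as $h_0$ on $\{v=0\}$. This proves (i).

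It remains to show that each supplied cut touches $h$ at its trial point. For $T_w$ and $F$ this is clear, since both are minorants of $h_0$ that are supplied on $\{v=0\}$.

Consider a word in block $s$. The supplied cut has value $(\gamma_j+O(S^{-3}))X$, with $j=S+2$ for the terminal word. We compare it with every competitor.

*Other blocks and $h_0$.* We have $X=O(\sqrt{\xi_s})=O(\xi_{s-1}^2)$. By (4.7), cuts of earlier blocks are at most $u^2/8$. The function $h_0$ and the cuts of later blocks are at most $(1+\frac3{4S}+O(\beta))X$. All of these values are smaller than that of the supplied cut.

*The same block, at a nonterminal word.* We use (4.4).

* Cuts $A^\pm_{i',j'}$ with $i'\ne i$, or with the opposite sign, are at most $O(\beta X)$.
* Those with the same $i$ and sign and with $j'>j$, as well as all cuts $E$, are at most $(\gamma_j-S^{-2}+O(\beta))X$.
* If $j'<j$, then $a_{i,j'}\ge a_{i,j-1}\approx\gamma_{j-1}X$, so the value is at most $O(X/S)$.

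*The same block, at the terminal word.* Every $A^\pm_{i,j}$ is at most $\gamma_1X-\alpha=O(X/S)$. Let $\tilde E$ come from another state $\tilde w$ of the block, and put $W=\max\{|w|,|\tilde w|\}$. The ratio of the larger to the smaller of $|w|$ and $|\tilde w|$ is at least four. Hence $|u^*-\tilde u^*|\ge W/8$, while $|X-\tilde X|=O(W^2)$. At the current point, (4.5) gives

$$\tilde E-E=-\tfrac18(u^*-\tilde u^*)^2+\tilde\kappa(X-\tilde X)<0.$$

The oracle is therefore exact. For $\xi_{s+1}<\delta\le\xi_s$, the number $\log(1/\delta)$ has order $S_s\log S_s$. Now (4.6) gives (ii). □

An exact oracle satisfies the error conditions of [3] for every error level. Hence no choice of error schedule there can remove this lower bound.

**Theorem 4.4.** *Let $1\le m\le n-1$, $\theta>0$, and*

$$f(u,v)=\tfrac18\|u\|^2+u_1+\|v\|_\infty,\qquad x=(e_1,0).$$

*There is an oracle satisfying (2.2) with $\varepsilon=0$ such that, starting from a cut at $x$,*

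$$N(\delta)=\Theta\big(\log^{m+1}(1/\delta)\big)\qquad(\delta\to0),$$

*and Algorithm 2.2 makes $\Theta(\log^{m+1}(1/\sigma))$ calls as $\sigma\to0$. Every exact oracle for the same problem gives $N(\delta)=O(\log(1/\delta))$.*

*Proof.* Use one small constant $\beta$ in all blocks, and put $\gamma_j=1-\sqrt\beta$ for every $j$. Since $\eta_i$ and $\kappa$ are $O(\beta)$, all prescribed cuts minorize $h_0$.

The cuts supplied on $\{v=0\}$ are exact. At a word, the error is $(\sqrt\beta+O(\beta))X\le2\sqrt\beta X$, while $\hat e_k\ge X/2$. Thus (2.2) holds once $4\sqrt\beta\le\theta$.

For $\xi_{s+1}<\delta\le\xi_s$, the number $\log(1/\delta)$ now has order $S_s$, so (4.6) gives the lower bounds. The matching upper bounds are Theorem 3.5. Since $f$ is a maximum of $2m$ convex quadratics, the last assertion follows from Theorem 3.6. □
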